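# Exact Bit Cost and Adaptive Allocation for Federated Distillation with Arbitrary Students

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated distillation, $K$ sites each hold a trained model, and a server builds one student that imitates their ensemble. Existing guarantees price a particular scheme, which quantizes every logit of every site on every probe. This paper determines the cost of the task itself, over all protocols. Suppose the student class has $M$ members and its best member has average Kullback–Leibler divergence at most $D$ from the sites. For large federations, the number of uplink bits that is necessary and sufficient for excess risk $\varepsilon$ is
$$(1+o(1))\,(1+D/\varepsilon)\log_2M .$$
The leading term is exact and involves neither the number of sites nor the vocabulary. No parametric, convexity or bounded-logit assumption is made. The bound is attained by a protocol in which each site samples labels on public probes and streams a hash of them, without knowing the student class. The lower bound holds against protocols that know the class, interact without limit and have a free downlink. Two design choices are forced. Fixing each site's budget in advance raises the cost to about $K\log_2M$ or more, and averaging logits instead of probabilities can raise it to $\Omega(M)$.

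## 1 Introduction

Suppose several hospitals have each fine-tuned a language model on records that they may not share. They would like one model that behaves like their ensemble. Their architectures differ, and their links to the coordinating server are slow. How many bits must they send?

*Federated distillation* approaches this by having the sites report predictions on public probe inputs (Li and Wang, 2019; Lin et al., 2020), often compressed or reduced to hard labels (Sattler et al., 2022; Achanta and Reed, 2026). The nearest theory is estimation under communication constraints. It gives optimal orders for specific families (Zhang et al., 2013; Braverman et al., 2016; Cai and Wei, 2024) and sharp constants for Gaussian ones (Oohama, 1998; Barnes and Özgür, 2021). General hypothesis classes have been studied for classification, with cost largely counted in transmitted examples (Balcan et al., 2012; Kane et al., 2019).

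Dubey and Huo (2026a,b) give a bit-level risk theory for distillation. With $V$ tokens and $B$ bits per site per probe, they show that quantizing and averaging logits has a bandwidth term of order $K^{-1}2^{-2B/V}$. They also show that unrestricted encoders can pool the budgets of all sites, provided that the sites agree exactly. They leave open unrestricted multi-round lower bounds and non-parametric students.

Behind these questions lies a more basic one. What does distillation cost when the sites disagree, the student class is arbitrary, and any protocol is allowed? This paper shows that the answer is
$$B^\star=(1+o(1))\Bigl(1+\frac D\varepsilon\Bigr)\log_2M\quad\text{bits in total.}\tag{1}$$

**Statistical reading of the rate.** The first term, $\log_2M$, is the cost of naming a student. The federation pays it once, whether or not the sites agree. The second term is a sample size times a unit price. A centralized learner reaches excess KL risk $\varepsilon$ from $\ln M/\varepsilon$ examples labelled by the ensemble, and each such label costs $D$ nats of uplink. When the class contains the ensemble, $D$ can be taken to be the Jensen–Shannon divergence of the sites. The lower bound says that, for a worst-case class, no use of logits, gradients, weights or interaction beats buying labels at this price. A similar split between describing the target and paying for local noise appears in the Gaussian CEO problem (Oohama, 1998).

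**Contributions.**

1. **Exact lower bound for interactive protocols (Theorem 3).** This is the main technical result. It matches the upper bound in its leading constant, both when $D/\varepsilon$ is bounded and when it grows at any rate $o(K)$. The protocol may know the class and may direct its budget adaptively among the sites.
2. **A matching protocol whose encoders ignore the student (Theorem 1, Corollary 2).** The server obtains exact i.i.d. examples from the ensemble. Its downlink consists of start and stop signals. The construction combines known coding tools, credited in Section 3.
3. **Two separations (Propositions 5 and 6).** The rate requires an allocation that adapts to the sites' models. It has no general analogue for the logit-averaged teacher.

**From rates to design rules.** A probe needs one sampled label from one site. The cost of that label is set by the divergence between site and student, and the vocabulary size does not enter. Bits should go to the sites that the server currently predicts worst.

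**Scope.** The site models are arbitrary fixed inputs, and risk is measured against their ensemble. The results concern communication only, and the protocol takes exponential time. The lower bound is minimax over student classes, so a particular class may be cheaper. Privacy is not considered.

## 2 Setup

**Contexts and predictors.** Contexts lie in a finite set and have a public law $\mu$, from which probes are drawn. The vocabulary $\mathcal V$ has $V$ tokens. A predictor $P$ assigns a distribution $P(\cdot\mid x)$ on $\mathcal V$ to each context. Write
$$\mathrm{KL}(P\|Q)=\mathbb E_{X\sim\mu}\,\mathrm{KL}\bigl(P(\cdot\mid X)\,\|\,Q(\cdot\mid X)\bigr),$$
in nats.

**Sites and teacher.** A *federation* is a list of predictors $P_1,\dots,P_K$, with $P_i$ known only to site $i$. The teacher is $\bar P=K^{-1}\sum_iP_i$. The distillation loss of $Q$ is
$$L(Q)=\frac1K\sum_{i=1}^K\mathrm{KL}(P_i\|Q)=J+\mathrm{KL}(\bar P\|Q),$$
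where $J=L(\bar P)\le\ln K$ is the Jensen–Shannon divergence of the sites.

**Students and risk.** A student class $\mathcal F$ is any set of at most $M$ predictors. The server may output any predictor $\hat P$. Its *excess risk* is
$$\mathbb E\,L(\hat P)-\min_{P\in\mathcal F}L(P)=\mathbb E\,\mathrm{KL}(\bar P\|\hat P)-\min_{P\in\mathcal F}\mathrm{KL}(\bar P\|P).$$
The expectation is over the protocol's randomness.

**Communication.** All parties share unlimited randomness. At each step, the randomness and the transcript determine which site speaks. That site sends one bit, which may also depend on its predictor. At most $B_{\rm tot}$ bits are sent in any run, and $\hat P$ is a function of the transcript and the randomness. Every site sees the transcript, so the model includes a free downlink and any number of rounds.

**Minimax cost.** Let $B^\star=B^\star(K,V,M,D,\varepsilon)$ be the least budget with the following property. For every context law and every class $\mathcal F$ of at most $M$ predictors, some protocol has excess risk at most $\varepsilon$ on all federations with $\min_{\mathcal F}L\le D$. Put
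$$H=\ln M,\qquad \beta=1+D/\varepsilon,\qquad B_0=\beta\log_2M .$$

**Asymptotic convention.** Limits are along sequences with $V,M\to\infty$ in which $D\ge0$ and $\varepsilon>0$ are bounded above. Either may tend to zero. Two conditions are used:
$$\textbf{(OH)}\quad\{K+\ln(V/\varepsilon)\}\ln(B_0/\varepsilon)=o(B_0),\qquad\qquad\textbf{(MS)}\quad\beta=o(K).$$
The overhead condition (OH) says that a short header per site, and the names of logarithmically many tokens, are a negligible part of the budget. The many-sites condition (MS) says that $K\to\infty$ and $\varepsilon\gg D/K$.

## 3 Streamed-Label Protocol and Upper Bound

The protocol has two integer parameters, a number of probes $m$ and a number of check bits $s$. The server alone holds a prior $\pi$ on a countable class of strictly positive predictors. Let
$$\ell(r)=\lfloor\log_2r\rfloor+2\bigl\lfloor\log_2(1+\lfloor\log_2r\rfloor)\bigr\rfloor+1$$
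be the Elias delta code length. It is nondecreasing and satisfies $\sum_{r\ge1}2^{-\ell(r)}=1$.

**Algorithm 1 (Streamed-label distillation).**

1. *Shared randomness.* Draw i.i.d. probes $X_1,\dots,X_m\sim\mu$ and assign each to an independent uniform site $I_t$. For every site $i$ and every string $y$ of labels for its probes, draw an independent $E_{i,y}\sim\mathrm{Exp}(1)$ and an infinite string $h_{i,y}$ of fair bits.
2. *Sites.* Site $i$ sets $p_i(y)=\prod_{t:I_t=i}P_i(y_t\mid X_t)$ and selects $Y^i=\arg\min_yE_{i,y}/p_i(y)$. When called, it sends the bits of $h_{i,Y^i}$ until told to stop.
3. *Decoding.* Let $q(y)=\sum_P\pi(P)\prod_{t\le m}P(y_t\mid X_t)$. For $i=1,\dots,K$, let $q_i$ be the conditional law under $q$ of site $i$'s labels, given those already decoded. The server lists the strings in increasing order of $E_{i,y}/q_i(y)$. For $r=1,2,\dots$ it compares the first $s+\ell(r)$ bits of the stream with those of the $r$th candidate, and it accepts the first match.
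4. *Distillation.* Let $Q_t$ be the posterior mean predictor given the decoded examples with indices $1,\dots,t$. Output $\hat P=(m+1)^{-1}\sum_{t=0}^mQ_t$. If a cap on the number of bits interrupts decoding, output $Q_0$.

**Why these ingredients.** Sending a sample at a cost close to a relative entropy is the subject of channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). Hashing the sample until the receiver identifies it, so that the sender need not know the reference law, is due to Braverman and Rao (2014). The rank estimate used here is that of Li and Anantharam (2021), and step 4 is the progressive mixture (Barron, 1987; Yang and Barron, 1999).

The closest earlier construction is requential coding (Finzi et al., 2026; Qiu et al., 2026). There one encoder, which knows the student, describes it through teacher samples at a cost equal to the cumulative teacher–student divergence. Simulating samples at a server before estimating goes back to Acharya, Canonne and Tyagi (2018).

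**Theorem 1 (Cost of ensemble labels).** *Fix any federation and any $P$ with $\pi(P)>0$, and put $H_P=\ln(1/\pi(P))$. The selected examples $(X_t,Y_t)$ are i.i.d. with $X_t\sim\mu$ and $Y_t\sim\bar P(\cdot\mid X_t)$. There is a random variable $C\ge0$ with*
$$\mathbb E\,C\le mL(P)+H_P+K\ln2$$
*such that the following hold.*

*(i) Without a cap, with probability at least $1-K2^{-s}$, the server recovers every label and reads at most*
$$\frac C{\ln2}+K\Bigl\{s+1+2\log_2\Bigl(1+\frac C{K\ln2}\Bigr)\Bigr\}\quad\text{bits.}$$

*(ii) If $P_i\le\Lambda P$ pointwise for all $i$, then for any $\zeta,\delta\in(0,1)$, with probability at least $1-2\delta$,*
$$C\le(1+\zeta)\Lambda^\zeta\,mL(P)+H_P+K\ln2+(1+1/\zeta)\ln(1/\delta).$$

*(iii) If decoding is wrong or interrupted with probability at most $\delta'$, then*
$$\mathbb E\,\mathrm{KL}(\bar P\|\hat P)\le\mathrm{KL}(\bar P\|P)+\frac{H_P}{m+1}+\delta'\bigl\{\mathrm{KL}(\bar P\|P)+H_P+\ln(m+1)\bigr\}.$$

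**Corollary 2 (Upper bound).** *Under (OH), $B^\star\le(1+o(1))B_0$.*

Both are proved in Appendix A.1.

**Interpretation.** The sites need to know neither $D$ nor the student class, because the server's stopping rule supplies both. If $\bar P$ belongs to the class, then $P_i\le K\bar P$ gives the hypothesis of (ii), and $V$ leaves the lower-order terms as well.

Non-parametric classes are handled by covering. Suppose $J\le D$, and $\bar P$ lies in a class that can be covered to KL accuracy $\varepsilon$ by $\exp(\varepsilon^{-\alpha})$ predictors. Applied to the cover, Corollary 2 gives $\mathbb E\,\mathrm{KL}(\bar P\|\hat P)\le2\varepsilon$ with $(1+o(1))(2+D/\varepsilon)\varepsilon^{-\alpha}$ nats.

## 4 Matching Lower Bound and the Exact Rate

Algorithm 1 leaves most of the model's power unused. A site that knew $\mathcal F$ could report which students it favours. The server could question sites about the surviving candidates, or spend its budget only on the informative ones. In the worst case none of this changes the leading constant.

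**Theorem 3 (Lower bound for arbitrary protocols).** *Fix $\eta\in(0,1)$, and assume (MS) and $\ln K=o(\ln M)$. Eventually along the sequence, there are a context law and a class $\mathcal F$ of at most $M$ predictors with the following property. Every protocol with $B_{\rm tot}\le(1-\eta)B_0$ has excess risk greater than $\varepsilon$ on some federation satisfying*
$$\min_{P\in\mathcal F}L(P)\le D,\qquad\min_{P\in\mathcal F}\mathrm{KL}(\bar P\|P)\le\eta\varepsilon .$$

The second inequality shows that the difficulty comes from disagreement among the sites, since the class nearly contains the teacher.

**Theorem 4 (Exact rate).** *Under (OH) and (MS),*
$$B^\star=(1+o(1))\,(1+D/\varepsilon)\log_2M .$$

*Proof.* The two conditions give $K=o(B_0)$ and $K\ln B_0=o(\beta H)=o(KH)$. Hence $\ln K=o(H)$, and Corollary 2 and Theorem 3 both apply. ∎

**Structure of the proof.** The proof of Theorem 3 occupies Appendices A.2–A.4. The teacher is first drawn from a very large symmetric family. The main step shows that a transcript of $N$ nats reveals at most about $N/\beta$ nats about this teacher, with high probability. A bound on the mean information would lose the constant, because it would allow the protocol to identify the teacher on a fixed fraction of runs. For bounded $\beta$ the step is a counting argument. For growing $\beta$ it combines a pointwise score bound with a truncated logarithmic Sobolev inequality.

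The class then consists of $M$ random draws from the family. There are too many protocols for a union bound. However, every transcript corresponds to a product set of inputs, and there are few enough product sets for one class to defeat all protocols at once.

## 5 Adaptive Allocation and the Price of Logit Averaging

Algorithm 1 contains an allocation rule. Given the probes and the earlier labels, site $i$ contributes at most $\mathrm{KL}(p_i\|q_i)+\ln2$ to $C$ in expectation (Lemma 7). Its share is therefore set by its divergence from the server's current predictive law. No schedule chosen in advance can replace this rule.

**Proposition 5 (Price of a fixed allocation).** *Fix $K\ge2$, $D,\varepsilon>0$ and $\eta\in(0,1)$. For all large $V$ and $M$ there are a context law and a class of at most $M$ predictors with the following property. Suppose site $i$ never sends more than $B_i$ bits, and the excess risk is at most $\varepsilon$ whenever $\bar P\in\mathcal F$ and $J\le D$. Then $B_i\ge(1-\eta)\log_2M$ for every $i$.*

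The total is about $K\log_2M$, against $\beta\log_2M$ in Corollary 2.

The choice of teacher also matters. Averaging logits produces the geometric pool $G\propto\prod_iP_i^{1/K}$, which minimizes the reversed loss $K^{-1}\sum_i\mathrm{KL}(Q\|P_i)$. A direct reduction from set disjointness shows that (1) fails for this teacher.

**Proposition 6 (Price of logit averaging).** *Take $K=2$, one context, $V=M$, and the class of point masses. Any protocol that has $\mathbb E\,\mathrm{KL}(G\|\hat P)\le1$ whenever $G\in\mathcal F$ and $\max_i\mathrm{KL}(G\|P_i)\le\ln M$ uses $\Omega(M)$ bits.*

The analogue of (1) would give $O(\log^2M)$. The example uses unbounded logits, so it does not conflict with the bounded-logit theory of Dubey and Huo (2026b). Both propositions are proved in Appendix A.5.

## 6 Discussion

To leading order, the worst-case cost of federated distillation depends on two numbers: the description length of the student, and the ratio of its distillation loss to the tolerated excess. Pooling the sites' budgets does not require them to agree. Disagreement multiplies the cost by $1+D/\varepsilon$.

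The upper bound combines with any statistical guarantee for the teacher. If $P^\star$ is the data-generating predictor and $h^2$ is the squared Hellinger distance, then
$$h^2(P^\star,\hat P)\le2h^2(P^\star,\bar P)+\mathrm{KL}(\bar P\|\hat P).$$

Several questions remain. The lower bound does not cover $\varepsilon=O(D/K)$, and its error term decays slowly in $K$. The constant is specific to a hard budget, since under an expected budget one could stop at a uniformly random sample size and buy half as many labels on average. Finally, it is open which student classes allow (1) to be attained in polynomial time.

# Supplementary Material

## A Proofs

### A.1 Proofs of Theorem 1 and Corollary 2

The first lemma is a discrete case of Lemma 3 of Li and Anantharam (2021). The short proof is included.

**Lemma 7 (Rank bound).** *Let $p$ and $q>0$ be laws on a finite set, and let the $E_y$ be i.i.d. $\mathrm{Exp}(1)$. Let $Y=\arg\min_yE_y/p(y)$, and let $R$ be the rank of $Y$ in increasing order of $E_y/q(y)$. Then $Y\sim p$ and $\mathbb E[R\,q(Y)/p(Y)]\le2$. In particular, $\mathbb E\ln R\le\mathrm{KL}(p\|q)+\ln2$.*

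*Proof.* The minimum $Z=E_Y/p(Y)$ is $\mathrm{Exp}(1)$ and independent of $Y\sim p$. Given $Y=y$ and $Z$, the variables $E_x-p(x)Z$ for $x\ne y$ are $\mathrm{Exp}(1)$. So $x$ precedes $y$ with probability at most $q(x)p(y)Z/q(y)$. Hence $\mathbb E[R\mid Y=y]\le1+p(y)/q(y)$. Multiply by $q(y)$ and sum over the support of $p$. The last claim follows from Jensen's inequality. ∎

*Proof of Theorem 1.* By Lemma 7, given the probes and their assignment, the labels are independent with $Y_t\sim P_{I_t}(\cdot\mid X_t)$. The triples $(I_t,X_t,Y_t)$ are therefore i.i.d., and $Y_t\mid X_t\sim\bar P(\cdot\mid X_t)$.

Define $q_i$ using the true earlier labels. Let $R_i$ be the rank of $Y^i$, and set $C=\sum_i\ln R_i$. Applying Lemma 7 site by site shows that
$$\Omega=\prod_iR_i\,q_i(Y^i)/p_i(Y^i)\quad\text{satisfies}\quad\mathbb E\,\Omega\le2^K.$$
Moreover $\prod_iq_i(Y^i)=q(Y)\ge\pi(P)\prod_tP(Y_t\mid X_t)$. Hence
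$$C\le\ln\Omega+H_P+\sum_{t=1}^m\xi_t,\qquad\xi_t=\ln\frac{P_{I_t}(Y_t\mid X_t)}{P(Y_t\mid X_t)}.\tag{2}$$
The $\xi_t$ are i.i.d. with mean $L(P)$, which gives the bound on $\mathbb E\,C$.

(i) The bit strings are independent of the ranks. So some candidate ranked before $Y^i$ passes its test with probability at most $\sum_r2^{-s-\ell(r)}=2^{-s}$. If this happens at no site, then by induction every site is decoded correctly, and site $i$ sends $s+\ell(R_i)$ bits. Concavity of the logarithm gives the stated total.

(ii) For $0\le z\le\Lambda$,
$$z^{1+\zeta}-1-(1+\zeta)(z-1)\le\zeta(1+\zeta)\Lambda^\zeta(z\ln z-z+1),$$
because both sides vanish to first order at $z=1$ and their second derivatives are ordered. Put $z=P_i/P$ and average under $P$, $\mu$ and uniform $i$. This gives $\mathbb Ee^{\zeta\xi_t}\le1+\zeta(1+\zeta)\Lambda^\zeta L(P)$. Now apply Markov's inequality to $\Omega$ and to $\exp(\zeta\sum_t\xi_t)$ in (2).

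(iii) First let the $Q_t$ be computed from the true labels. By the chain rule, $\sum_{t=0}^m\mathbb E\,\mathrm{KL}(\bar P\|Q_t)$ is the divergence between the law of $m+1$ examples and the corresponding $\pi$-mixture. That divergence is at most $(m+1)\mathrm{KL}(\bar P\|P)+H_P$. By convexity and nonnegativity of KL, successful runs contribute at most the first two terms of (iii). In every run $\hat P\ge\pi(P)P/(m+1)$, which bounds the contribution of failed runs. ∎

*Proof of Corollary 2.* Fix a small $\eta>0$. Mix each member of $\mathcal F$ with weight $\eta\varepsilon/2$ of the uniform predictor. This raises $L$ by at most $\eta\varepsilon$ and permits $\Lambda=2V/(\eta\varepsilon)$. Use the uniform prior, take $P$ to be the smoothed best student, and set
$$m=\Bigl\lfloor\frac H{(1-2\eta)\varepsilon}\Bigr\rfloor,\quad\zeta=\frac\eta{1+\ln\Lambda},\quad\delta=\frac{\eta\varepsilon}{3\{D+\varepsilon+H+\ln(m+1)\}},\quad s=\lceil\log_2(K/\delta)\rceil.$$
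Cap the protocol at the bound given by (i) and (ii), with $L(P)$ replaced by $D+\eta\varepsilon$ and $H_P$ by $H$. It fails with probability at most $3\delta$. By (iii), its excess risk is at most $\eta\varepsilon+(1-2\eta)\varepsilon+\eta\varepsilon=\varepsilon$. Since $(1+\zeta)\Lambda^\zeta\le e^\eta$, the cap is at most
$$\Bigl\{1+\frac{e^\eta(D/\varepsilon+\eta)}{1-2\eta}\Bigr\}\log_2M+O_\eta\bigl(\{K+\ln(V/\varepsilon)\}\ln(B_0/\varepsilon)\bigr).$$
Apply (OH) and let $\eta\to0$. ∎

### A.2 Two reductions

Fix a budget and write $N=B_{\rm tot}\ln2$. A deterministic protocol partitions the inputs into at most $e^N$ product sets $A=A_1\times A_2\times\cdots$, one for each transcript. Its output is constant on each of them.

Call a class *$(d,a,r)$-hard* if every protocol within the budget has $\mathbb E\,\mathrm{KL}(\bar P\|\hat P)\ge r$ on some federation for which a member $P$ of the class satisfies $L(P)\le d$ and $\mathrm{KL}(\bar P\|P)\le a$. The excess risk on that federation is at least $r-a$.

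**Lemma 8 (Rescaling).** *Suppose a class is $(d,a,r)$-hard for $k$ sites and $v$ tokens. Let $K\ge k$, $V>v$ and $0<\lambda=D/(d+2)\le1/2$. Then some class of the same size is $(D,\lambda a,\lambda r)$-hard for $K$ sites and $V$ tokens.*

*Proof.* Make $\lfloor K/k\rfloor$ copies of each site. The copies form a fraction $w\ge1/2$ of the $K$ sites. The remaining sites always predict a new token $*$. Replace each student $P$ by $wP+(1-w)\delta_*$. Give the old contexts total mass $\lambda/w$, and put the rest on a new context where all sites and students predict $*$.

The comparator's loss becomes at most $(\lambda/w)(wd+\ln2)\le D$, and its divergence from the teacher is multiplied by $\lambda$. The original $k$ sites can simulate any protocol for the new instance and condition its output on the old tokens. By the chain rule, the new risk is at least $\lambda$ times the risk of this simulation. ∎

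All the constructions below use $n$ equally likely contexts and $v$ tokens. Site $i\le k$ holds a labelling $y_i\in[v]^n$ and predicts $P_i(\cdot\mid j)=\delta_{y_{ij}}$. A latent variable $\theta$ determines a student $P_\theta$ and a law $W_\theta$ for $y=(y_1,\dots,y_k)$. Let $W=\mathbb E\,W_\theta$. For a deterministic protocol, let $A$ be the product set containing $y$, and define the information density
$$\imath=\ln\{W_\theta(A)/W(A)\}.$$
Call $(\theta,y)$ *valid* if $L(P_\theta)\le d$ and $\mathrm{KL}(\bar P\|P_\theta)\le a$.

The next lemma uses the doubly exponential concentration familiar from soft covering (Cuff, 2016), here over all product sets.

**Lemma 9 (Fixing the class).** *Let $r>0$, $0<\tau<1/3$ and $T\ge0$. Suppose every deterministic protocol within the budget satisfies*
$$\Pr\{(\theta,y)\text{ is valid},\ \mathrm{KL}(\bar P\|\hat P)\ge r,\ \imath\le T\}\ge1-\tau,\tag{3}$$
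*and suppose*
$$\tfrac12M\tau^2e^{-T}>kv^n+vn\ln\{2+v/(\tau r)\}.\tag{4}$$
*Then some class of at most $M$ predictors is $(d,a,(1-3\tau)r)$-hard.*

*Proof.* Let $g=\lceil v/(\tau r)\rceil$, and round a predictor $Q$ to $Q'(\cdot\mid j)\propto\lceil gQ(\cdot\mid j)\rceil$. Then $Q'\ge Q/(1+\tau r)$, so rounding adds at most $\tau r$ to $\mathrm{KL}(\bar P\|\cdot)$. There are at most $(g+1)^{vn}$ rounded predictors and at most $2^{kv^n}$ product sets.

For a product set $A$ with $W(A)>0$ and a rounded predictor $Q$, put
$$\psi_{A,Q}(\theta)=\frac{W_\theta\{y\in A:(\theta,y)\text{ is valid},\ \mathrm{KL}(\bar P\|Q)\ge r\}}{W(A)}\;\mathbf 1\{W_\theta(A)\le e^TW(A)\}.$$
Then $0\le\psi\le e^T$ and $\mathbb E\psi\le1$, so $\mathbb E\psi^2\le e^T$. Draw independent copies $\theta_1,\dots,\theta_M$ of $\theta$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\Pr\Bigl\{\frac1M\sum_f\psi_{A,Q}(\theta_f)<\mathbb E\psi_{A,Q}-\tau\Bigr\}\le\exp\bigl(-\tfrac12M\tau^2e^{-T}\bigr).$$
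By (4), some draw avoids all of these events. Take $\mathcal F=\{P_{\theta_f}\}_{f\le M}$ for that draw.

Now fix any deterministic protocol and round its outputs. Sum the inequalities $M^{-1}\sum_f\psi_{A,Q}(\theta_f)\ge\mathbb E\psi_{A,Q}-\tau$ over its pairs $(A,Q)$ with weights $W(A)$, and apply (3) to the rounded protocol. It follows that, for uniform $f$ and $y\sim W_{\theta_f}$, with probability at least $1-2\tau$ the pair is valid and the unrounded output has divergence at least $(1-\tau)r$. Thus
$$\mathbb E\bigl[\mathbf 1\{\text{valid}\}\,\mathrm{KL}(\bar P\|\hat P)\bigr]\ge(1-3\tau)r.$$
This inequality survives averaging over shared randomness, so some valid pair has at least this expected divergence. ∎

One counting fact is used repeatedly. Suppose all labels $y_{ij}$ are independent and uniform. Then $\mathbb E\prod_{i,j}vQ(y_{ij}\mid j)\le1$ for every fixed $Q$. Summing over the at most $e^N$ outputs gives
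$$\mathbb E\exp\bigl(kn\{\ln v-L(\hat P)\}\bigr)\le e^N.\tag{5}$$

### A.3 Proof of Theorem 3 for bounded $\beta$

Take the largest allowed budget, so that $N\le(1-\eta)\beta H$. By passing to subsequences, it suffices to treat the case in which $\beta$ converges to some $\beta_\infty\in[1,\infty]$.

**The case $\beta_\infty=1$.** Fix a large $v$ and let $n=\lfloor H/\ln v\rfloor$. Let $\mathcal F$ consist of all labellings, and give all sites the same uniform labelling. Then $\min_{\mathcal F}L=0$. By (5) with $k=1$ and Jensen's inequality, the average risk is at least
$$\ln v-N/n\ge(\eta-o(1))\ln v.$$
This exceeds $\varepsilon$ when $v$ is large.

**The case $1<\beta_\infty<\infty$.** Choose $\gamma\in(1/\beta_\infty,1)$ and $c>0$ with $\gamma(1-\eta)\beta_\infty<1-3c$. For a large constant $v$, set
$$k=\lceil v^{1-\gamma}\rceil,\qquad n=\lfloor cH/(3k)\rfloor,\qquad T=(1-2c)H.$$
Let all labels $y_{ij}$ be independent and uniform. Let $\theta$ record, for each context, the multiset of the $k$ labels, and put $P_\theta=\bar P$. Every pair is then valid with $d=\ln k$ and $a=0$.

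*Step 1 (information density).* Write $\omega$ for the uniform law on any power of $[v]$, and let $\bar P^\otimes=\bigotimes_j\bar P(\cdot\mid j)$. The law $W_\theta$ permutes the labels of each context independently and uniformly among the sites. Bounding the number of permutations by the number of all maps $[k]\to[k]$ gives
$$W_\theta(A)\le(k^k/k!)^n\prod_i\bar P^\otimes(A_i)\le e^{kn}\prod_i\bar P^\otimes(A_i).\tag{6}$$

We claim that, for each $i$,
$$\mathbb E\bigl[\bar P^\otimes(A_i)/\omega(A_i)^{1-\gamma}\bigr]\le2^n.\tag{7}$$
Condition on the labellings of the other sites. As $y_i$ varies, the sets $A_i$ form a fixed partition of $[v]^n$. Let $\nu_j$ be the empirical law of the other sites' labels at context $j$, so that $\bar P(\cdot\mid j)\le k^{-1}\delta_{y_{ij}}+\nu_j$. For $S\subseteq[n]$, put $\nu^S=\bigotimes_{j\notin S}\nu_j$ and define the section
$$A_i^S=\{z\in[v]^{[n]\setminus S}:(y_{i,S},z)\in A_i\}.$$
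Expanding the product gives $\bar P^\otimes(A_i)\le\sum_Sk^{-|S|}\nu^S(A_i^S)$. Also,
$$\omega(A_i^S)\le\min\{1,v^{|S|}\omega(A_i)\}\le\{v^{|S|}\omega(A_i)\}^{1-\gamma}\le k^{|S|}\omega(A_i)^{1-\gamma}.$$
The ratio in (7) is therefore at most $\sum_S\nu^S(A_i^S)/\omega(A_i^S)$. Given $y_{i,S}$, the possible sections partition $[v]^{[n]\setminus S}$, and each is selected with probability equal to its $\omega$-measure. So each of the $2^n$ summands has mean one, which proves (7).

By Markov's inequality, all $k$ ratios in (7) are at most $e^n$, except with probability $k(2/e)^n$. Since there are at most $e^N$ transcripts, $W(A)\ge e^{-N-n}$ except with probability $e^{-n}$. Combine these facts with (6) and $W(A)=\prod_i\omega(A_i)$. With probability $1-o(1)$, uniformly over protocols,
$$\imath\le2kn+\gamma\ln(1/W(A))\le\gamma N+3kn\le T.$$

*Step 2 (risk).* Eventually $N\le C_1kn$, where $C_1=4\beta_\infty/c$ does not depend on $v$. By (5), $L(\hat P)\ge\ln v-C_1-1$ except with probability $e^{-kn}$. Since $J\le\ln k$, on this event
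$$\mathrm{KL}(\bar P\|\hat P)\ge r:=\ln(v/k)-C_1-1.$$
Thus (3) holds eventually, for any fixed $\tau$.

*Step 3 (constants).* As $v\to\infty$,
$$\frac r{d+2}\to\frac\gamma{1-\gamma}>\frac1{\beta_\infty-1}=\lim\frac\varepsilon D.$$
Fix $\tau$ small and $v$ large, so that $(1-3\tau)r/(d+2)>1/(\beta_\infty-1)$, $k\ge\ln v$, and $d+2\ge2D$ along the sequence. Then $v^n\le e^{cH/3}$ while $Me^{-T}=e^{2cH}$, so (4) holds eventually. Eventually also $K\ge k$ and $V>v$. Lemmas 9 and 8 give a $(D,0,r')$-hard class with $r'=(1-3\tau)rD/(d+2)>\varepsilon$. ∎

### A.4 Proof of Theorem 3 for $\beta\to\infty$

**Construction.** Let $\tau=\eta/40$ and $c=\eta/12$. For an integer $U$, put
$$d=\ln(4U),\qquad\phi(x)=(1+x)\ln(1+x)-x,\qquad\kappa=\frac{U\phi(U+1)}{(U+1)^2}.$$
Both $d$ and $\kappa$ are asymptotic to $\ln U$. Fix $U$ so large that $\kappa\ge5$, $d+2\ge2D$ along the sequence, and
$$\frac{(1+\eta/2)(1-\eta)(d+2)}{(1-\tau)^2\kappa}<1-4c,\qquad\frac{4\ln(2U)}{\tau^2U}<c.\tag{8}$$
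Implied constants below may depend on $\eta$ and $U$, but not on the protocol. Set
$$\rho^2=(2+\eta)(d+2)\frac\varepsilon D,\qquad k=\Bigl\lceil\frac{8U^2}{\tau^3\rho^2}\Bigr\rceil,\qquad n=\Bigl\lceil\frac{4H}{\tau^2U}\Bigr\rceil,$$
$$a=\frac{\tau^2\rho^2}{2U},\qquad r=(1-4\tau)\frac{\rho^2}2,\qquad T=(1-2c)H.$$
Then $\rho\to0$ and $k=O(\beta)=o(K)$.

The $v=2U$ tokens are pairs $(u,\sigma)\in[U]\times\{\pm1\}$. Let $\theta$ be standard Gaussian in $\mathbb R^{n\times U}$, and define
$$b_{ju}=\tau\tanh(\rho\theta_{ju}/\tau),\qquad P_\theta(u,\sigma\mid j)=\frac{1+\sigma b_{ju}}{2U}.$$
Given $\theta$, draw all labels independently, with $y_{ij}\sim P_\theta(\cdot\mid j)$.

Always $L(P_\theta)\le d$. Bounding KL by $\chi^2$ gives $\mathbb E\,\mathrm{KL}(\bar P\|P_\theta)\le2U/k\le\tau a/2$. So $(\theta,y)$ is valid with probability at least $1-\tau/2$.

*Step 1 (an inequality for one context).* Write $P=P_\theta(\cdot\mid j)$. For any law $\nu$ on the tokens, put $w_u=\sum_\sigma|\nu(u,\sigma)-P(u,\sigma)|$. Then
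$$\kappa\sum_uw_u^2\le\mathrm{KL}(\nu\|P).\tag{9}$$
To see this, note that $\phi(x)/x^2=\int_0^1(1-t)/(1+tx)\,dt$ is decreasing, so $\phi(x)\ge\phi(|x|)$ for $x\ge-1$. Each pair $\{(u,\pm1)\}$ has $P$-mass $1/U$. Jensen's inequality within each pair gives
$$\mathrm{KL}(\nu\|P)=\sum_{u,\sigma}P\,\phi\Bigl(\frac{\nu-P}P\Bigr)\ge\sum_u\frac{\phi(Uw_u)}U.$$
Since $Uw_u\le U+1$, monotonicity of $\phi(x)/x^2$ shows that each term on the right is at least $\kappa w_u^2$.

*Step 2 (score of the transcript).* This step is a pointwise version of the Fisher information bound of Barnes and Özgür (2021). Let $Z_i=\nabla_\theta\sum_j\ln P_\theta(y_{ij}\mid j)$. Given $\theta$, the rows of all the $Z_i$ are independent and centered. Each row has one nonzero entry, of magnitude at most $\bar\rho=\rho/(1-\tau)$. For a fixed product set $A$,
$$\nabla_\theta\imath=\nabla_\theta\ln W_\theta(A)=\sum_iz_i,\qquad z_i=\mathbb E[Z_i\mid\theta,\ y_i\in A_i].$$

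Let $\nu_{ij}$ be the law of $y_{ij}$ given $\theta$ and $y_i\in A_i$. Because $Z_i$ is centered, the $(j,u)$ entry of $z_i$ is at most $\bar\rho w_u$ in magnitude, with $w_u$ computed from $\nu_{ij}$. Apply (9), and then superadditivity of KL with respect to a product measure:
$$\sum_i\|z_i\|^2\le\frac{\bar\rho^2}\kappa\sum_{i,j}\mathrm{KL}\bigl(\nu_{ij}\|P_\theta(\cdot\mid j)\bigr)\le\frac{\bar\rho^2}\kappa\ln\frac1{W_\theta(A)}.$$
Counting transcripts gives $\Pr\{\ln(1/W_\theta(A))>N+x\}\le e^{-x}$. So the positive part of $\ln(1/W_\theta(A))-N$ has mean at most one.

The sites remain independent given $\theta$ and $A$. Hence
$$\sum_{i\ne l}\langle z_i,z_l\rangle=\mathbb E[\Sigma\mid\theta,A],\qquad\Sigma=\sum_{i\ne l}\langle Z_i,Z_l\rangle.$$
By orthogonality, $\mathbb E\Sigma^2\le2k^2n\bar\rho^4=O(H)$. Altogether,
$$\|\nabla_\theta\imath\|^2\le\Gamma+\Xi,\qquad\Gamma=\bar\rho^2N/\kappa,\qquad\Xi\ge0,\quad\mathbb E\,\Xi=O(\sqrt H).\tag{10}$$
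Since $N\varepsilon/D\le(1-\eta+o(1))H$, condition (8) gives $\Gamma/2\le(1-4c)H$ eventually.

*Step 3 (information density).* Gross's (1975) inequality states that, for a standard Gaussian $\theta$ and a bounded $C^1$ function $g$ with bounded gradient,
$$\mathbb E[g^2\ln g^2]-\mathbb Eg^2\,\ln\mathbb Eg^2\le2\,\mathbb E\|\nabla g\|^2.$$
Let $T_0=(1-3c)H$. Choose a $C^1$ function $\chi$ that equals $0$ below $T_0$, equals $1$ above $T$, and has $0\le\chi'\le2/(cH)$.

For each product set $A$ of the protocol, put $F(\theta)=W_\theta(A)/W(A)$ and $g=\sqrt F\,\chi(\ln F)$. Then $\mathbb Eg^2\le1$ and
$$g^2\ln g^2\ge F\,(T_0\chi^2-1),\qquad 2\|\nabla g\|^2=\tfrac12F\,(\chi+2\chi')^2\|\nabla\ln F\|^2.$$
Apply Gross's inequality and sum over $A$ with weights $W(A)$. The factor $W(A)F=W_\theta(A)$ turns each sum into an expectation under the joint law of $(\theta,y)$. By (10),
$$T_0\,\mathbb E\chi(\imath)^2-1\le\tfrac12\,\mathbb E\bigl[\{\chi(\imath)+2\chi'(\imath)\}^2(\Gamma+\Xi)\bigr]\le\tfrac12\Gamma\,\mathbb E\chi(\imath)^2+O(\sqrt H).$$
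Since $T_0-\Gamma/2\ge cH$, it follows that
$$\Pr\{\imath>T\}\le\mathbb E\chi(\imath)^2=O(H^{-1/2}).\tag{11}$$

*Step 4 (risk).* Let $\hat b_{ju}$ be the conditional mean of $\sigma$ given $u$ under $\hat P(\cdot\mid j)$, taken to be zero if undefined. For every fixed $z$, the Gaussian Chernoff bound gives
$$\Pr\{\|\theta-z\|^2\le(1-\tau)nU\}\le e^{-\tau^2nU/4}\le e^{-H}.$$
The array $\hat b$ is fixed on each product set, and $W_\theta(A)\le e^TW(A)$ when $\imath\le T$. Therefore
$$\Pr\{\imath\le T,\ \|\rho\theta-\hat b\|^2\le(1-\tau)\rho^2nU\}\le e^{T-H}\to0.$$
Moreover, $|x-\tanh x|\le|x|^3/3$ gives $\mathbb E\|b-\rho\theta\|^2=O(\rho^6nU)$. Together with (11), this shows that $\Delta=b-\hat b$ satisfies
$$\|\Delta\|^2\ge(1-2\tau)\rho^2nU\quad\text{with probability }1-o(1).\tag{12}$$

It remains to convert (12) into a bound on KL. Let $\bar b_{ju}$ be the conditional mean of $\sigma$ given $u$ under $\bar P(\cdot\mid j)$. The chain rule and Pinsker's inequality give
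$$2\,\mathrm{KL}(\bar P\|\hat P)\ge\frac1n\sum_{j,u}\bar P(u\mid j)(\bar b_{ju}-\hat b_{ju})^2\ge\frac1n\sum_{j,u,\sigma}\bar P(u,\sigma\mid j)\bigl\{2\Delta_{ju}(\sigma-\hat b_{ju})-\Delta_{ju}^2\bigr\}.$$
The expression in braces is at most $6|\Delta_{ju}|$ in magnitude, and its sum over $\sigma$ against $P_\theta$ equals $\Delta_{ju}^2/U$. Let $w_{ju}$ be as in Step 1 with $\nu=\bar P(\cdot\mid j)$. The $(j,u)$ term is then at least
$$\Delta_{ju}^2/U-6|\Delta_{ju}|w_{ju}\ge(1-\tau)\Delta_{ju}^2/U-9Uw_{ju}^2/\tau.$$
By (9),
$$\mathrm{KL}(\bar P\|\hat P)\ge\frac{1-\tau}{2nU}\|\Delta\|^2-\frac{9U}{2\tau\kappa}\mathrm{KL}(\bar P\|P_\theta).$$
For a valid pair satisfying (12), the right side is at least $(1-3\tau)\rho^2/2-\tau\rho^2/2=r$. Hence (3) holds eventually.

*Step 5 (constants).* By (8), $v^n=O(e^{cH})$. Also $\ln k=o(H)$ and $1/r=O(k)$. Since $Me^{-T}=e^{2cH}$, condition (4) holds eventually.

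Apply Lemmas 9 and 8 with $\lambda=D/(d+2)$, and note that $\lambda\rho^2/2=(1+\eta/2)\varepsilon$. The approximation error is at most $\lambda a\le\eta\varepsilon$. The excess risk is at least
$$\lambda\{(1-3\tau)r-a\}\ge(1-8\tau)(1+\eta/2)\varepsilon>\varepsilon.$$
This completes the proof of Theorem 3. ∎

### A.5 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Let $\alpha=\min(1,D)$, and fix $v$ with $\alpha\eta\ln v>2K\varepsilon$. Take $n=\lfloor H/\ln v\rfloor$ equally likely contexts of total mass $\alpha$, and one further context where everyone predicts an extra token $*$. On the first $n$ contexts, the students are $K^{-1}\delta_{y_j}+(1-K^{-1})\delta_*$, indexed by $y\in[v]^n$.

Give site $i$ a uniform labelling $y$, and let every other site predict $*$. Then $\bar P\in\mathcal F$ and $J\le\alpha\ln2\le D$. For fixed shared randomness, at most $2^{B_i}$ transcripts can occur. By the chain rule and (5) with $k=1$, the average risk is at least
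$$\frac\alpha K\Bigl(\ln v-\frac{B_i\ln2}n\Bigr).$$
If $B_i<(1-\eta)\log_2M$, this exceeds $\varepsilon$ for large $M$. ∎

*Proof of Proposition 6.* Two parties need $\Omega(M)$ bits to decide, with shared randomness and error at most $1/3$, whether their subsets of $[M]$ are disjoint or meet in exactly one element (Razborov, 1992).

Given nonempty sets, let each site hold the uniform law on its set. If the sets meet in exactly one token $z$, then $G=\delta_z$ and $\mathrm{KL}(G\|P_i)\le\ln M$. By Markov's inequality, the protocol then gives $\hat P(z)\ge e^{-3}$ with probability at least $2/3$. At most $20$ tokens have this much mass, and the sites can test all of them for common membership with $40$ further bits. This solves the disjointness problem, so $B_{\rm tot}=\Omega(M)$. ∎
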